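# How much information can a stimulus be credited with? Sharp limits for the diffusion-based decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion-based decomposition of Laquitaine et al. (2025) assigns each stimulus a share $I_{local}(x)$ of the information encoded by a neural population. The average share cannot exceed the channel capacity. We ask how large the individual shares can be. For any prior and any code with $K$ responses, we prove that $I_{local}(X)$ is dominated, in increasing convex order, by the fixation time of a Wright–Fisher diffusion started and reflected at $1/K$. For every prior with a density, this law is a limit of attainable ones, so the bound is exact for each $K$ and each stimulus dimension. For codes of capacity $C$, the fraction of stimuli receiving at least $sC$ is at most $e^{1-s}$. For priors with a density, this is asymptotically exact in large populations of conditionally independent neurons with unrestricted tuning curves. In particular, nearly 37% of stimuli can each be credited with twice the capacity of the whole population.

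## 1 Introduction

A binary neuron transmits at most one bit. This ceiling gives mutual information its scale, and lets us call a code efficient or wasteful. Once information is divided among stimuli, we need a corresponding scale for the shares. If a binary neuron is found to convey four bits about some images, is that remarkable, ordinary or impossible?

Several ways of dividing information among stimuli have been proposed (DeWeese and Meister, 1999; Butts, 2003; Kostal and D'Onofrio, 2018). Laquitaine et al. (2025) introduced one, $I_{local}$, that integrates Fisher information over all levels of Gaussian corruption of the stimulus. It is non-negative, obeys a pointwise data processing inequality, and can be estimated with diffusion models. Azeglio et al. (2026) extended it to a metric on stimulus space, whose trace is $2I_{local}$. These works determine the mean of $I_{local}(X)$. To our knowledge, nothing further was known about the range of its possible distributions.

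Here we find the most dispersed distribution that $I_{local}(X)$ can approach. For codes with $K$ responses, it is the law of a fixation time from population genetics. This law is an upper envelope for every prior, and is exact for every prior with a density. We also solve the problem under constraints on the response entropy and the neural noise.

We then turn to large populations, where the envelope becomes exponential. A fixed fraction of stimuli can receive any given multiple of capacity, through a simple mechanism that we call masking. As an application, we determine how efficient a large population can be, given the spread of its attributions.

## 2 Setting and basic properties

Let the stimulus $X$ have a prior $p$ on $\mathbb R^d$. A *code* is a conditional distribution of the response $R$, on a standard Borel space, given $X$. Its *capacity* is the supremum of $I(R;X)$ over priors. Logarithms are natural.

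Put $X_\gamma=X+\sqrt\gamma Z$, with $Z$ an independent standard Gaussian vector. Let $\hat x(y)=\mathbb E[X\mid X_\gamma=y]$ and $\hat x(y,r)=\mathbb E[X\mid X_\gamma=y,R=r]$. The decomposition is

$$
I_{local}(x)=\frac12\int_0^\infty \mathbb E\,J_\gamma(x+\sqrt\gamma Z)\,d\gamma,\qquad
J_\gamma(y)=\frac1{\gamma^2}\,\mathbb E\big[\|\hat x(y,R)-\hat x(y)\|^2\,\big|\,X_\gamma=y\big].\tag{1}
$$

Posteriors have Gaussian tails, so no moment assumption on $p$ is needed.

A code with $K$ responses is a measurable map $f$ from $\mathbb R^d$ to the probability simplex $\Delta_K$, and we write $I[f]$ for its decomposition. Let $\phi_\gamma$ be the Gaussian density with covariance $\gamma$ times the identity. By Tweedie's formula, $J_\gamma$ is the trace of a Fisher information matrix:

$$
J_\gamma=\sum_r\frac{\|\nabla f_{\gamma,r}\|^2}{f_{\gamma,r}},\qquad f_\gamma=\frac{(fp)*\phi_\gamma}{p*\phi_\gamma}.\tag{2}
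$$

Responses of probability zero are omitted from such sums. We use two properties established by Laquitaine et al.

- **Completeness.** $\mathbb E\,I_{local}(X)=I(R;X)$. Section 4.1 recovers this for arbitrary priors.
- **Data processing.** Post-processing $R$ cannot increase $I_{local}(x)$ at any $x$. This is conditional Jensen applied to Eqn 1.

*Remark 1: General responses.* Quantize $R$ by increasing finite partitions that generate its $\sigma$-field. By martingale convergence in Eqn 1, the quantized decompositions increase pointwise to $I_{local}$. The mutual informations increase to $I(R;X)$. It therefore suffices to prove upper bounds for finitely many responses.

## 3 Previous decompositions and related bounds

For comparison, consider three earlier decompositions:

$$
I_{sp}(x)=H(R)-H(R|x),\quad I_{surp}(x)=D_{KL}\big(p(R|x)\,\|\,p(R)\big),\quad I_{CiSSI}(x)=\mathbb E_{R|x}D_{KL}\big(p(X|R)\,\|\,p(X)\big).
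$$

With $K$ responses, the first is at most $\log K$. The other two are at most $\mathbb E_{R|x}\log(1/p(R))$, so by Jensen's inequality their exponentials have mean at most $K$. Hence they exceed $\log K+u$ with probability at most $e^{-u}$. For $I_{local}$, we will find that the excess can be proportional to $\log K$ (Table 1).

**Table 1.** Fraction of stimuli that can receive at least $2\log K$.

| $I_{sp}$ | $I_{surp}$, $I_{CiSSI}$ | $I_{local}$ |
|---|---|---|
| $0$ | at most $1/K$ | at most $1/e$, approached as $K=2^k\to\infty$ |

Completeness is a form of the I-MMSE relation (Guo et al., 2005). Venkat and Weissman (2012) studied pointwise versions of that relation, which concern the gap between information density and squared error.

The closest extremal result comes from economics. Zhong (2018) considers beliefs whose entropy falls at a fixed expected rate. He shows that the most dispersed learning time is exponential, and that it is attained by a belief that jumps. Our beliefs cannot jump, and for finite $K$ this changes the answer. Larsson and Ruf (2020) treat continuous martingales in convex bodies, but maximize the almost-sure lower bound on the exit time, under a Euclidean normalization.

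We borrow several techniques. Expressing a square function as a conditional quadratic variation goes back to Meyer (1976). Our comparison argument is in the spirit of Hajek (1985), and the capacity upper bound is an application of the Garsia–Neveu argument (Garsia, 1973). Simulating a martingale with widely separated frequencies is a device of Bourgain (1983). Our contributions are the solution of the continuous extremal problem for every $K$, and the proof that neural codes approach the extremal laws under any prior with a density.

## 4 Sharp limits on stimulus-specific information

### 4.1 Local information as an elapsed time

Consider a code $f$ with finitely many responses. Let an observer watch $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. This is the observation process of stochastic localization (El Alaoui and Montanari, 2022). Let $\mathcal F_t$ be its augmented filtration. The observer's prediction of the response,

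$$M_t=\mathbb E[f(X)\mid\mathcal F_t]=f_{1/t}(Y_t/t),$$

is a continuous martingale in $\Delta_K$. After discarding responses of probability zero, its coordinates are positive at finite times.

Since $Y_t/t\to X$, we have $M_\infty=f(X)$. On bounded intervals the law of $Y$ is equivalent to Wiener measure, so Blumenthal's law gives $M_0=\mathbb Ef(X)$. Define

$$A_t=\frac12\sum_r\int_0^t\frac{d\langle M_r\rangle_u}{M_{u,r}}=\frac12\int_0^tJ_{1/u}(Y_u/u)\,\frac{du}{u^2}.$$

Substituting $\gamma=1/u$ gives

$$I_{local}(X)=\mathbb E[A_\infty\mid X].\tag{3}$$

For $\rho\in\Delta_K$, let $H(\rho)$ be the entropy and $V(\rho)=\sum_r\rho_r(\log\rho_r+H(\rho))^2$ the varentropy. Itô's formula, the identity $\sum_r dM_r=0$ and the Cauchy–Schwarz inequality give

$$dH(M_t)=dN_t-dA_t,\qquad d\langle N\rangle_t\le 2V(M_t)\,dA_t,\tag{4}$$

where $dN=-\sum_r(\log M_r+H(M))\,dM_r$.

As $H$ is bounded, localization shows that $A_\infty$ is integrable and $N$ is uniformly integrable. Thus, for every stopping time $\tau$,

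$$\mathbb E[A_\infty-A_\tau\mid\mathcal F_\tau]=H(M_\tau)-\mathbb E[H(f(X))\mid\mathcal F_\tau].\tag{5}$$

The right side is the mutual information of the code when the current posterior serves as the prior. Taking $\tau=0$ gives completeness.

We can read $A$ as a clock on which the observer's entropy falls at unit expected rate. By Eqn 3, $I_{local}(x)$ is the expected final reading when the stimulus is $x$.

### 4.2 Codes with finitely many responses

For $q\in[1/K,1]$, let $e_r(q)\in\Delta_K$ give probability $q$ to response $r$ and share the rest equally. Its entropy,

$$h(q)=-q\log q-(1-q)\log\frac{1-q}{K-1},$$

decreases from $\log K$ to $0$. Let $Q$ be the Wright–Fisher diffusion with generator $q(1-q)\,\partial_q^2$, reflected at $1/K$. Let $T_{a,b}$ be the time it takes to go from $a$ to $b$, and put $T_K=T_{1/K,1}$.

**Theorem 1.** *Fix $K\ge2$ and $1/K\le a<b\le1$. Consider the codes with $K$ responses that satisfy $H(R)\le h(a)$ and $H(R\mid X=x)\ge h(b)$ for all $x$.*

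*(i) For every prior, every such code and every nondecreasing convex $\varphi:[0,\infty)\to\mathbb R$,*

$$\mathbb E\,\varphi(I_{local}(X))\le\mathbb E\,\varphi(T_{a,b}).\tag{6}$$

*(ii) For every prior with a density, there is a sequence of such codes, with smooth $f$, along which $I_{local}(X)\to T_{a,b}$ in law. Hence the right side of Eqn 6 is the supremum of the left side, for every $\varphi$. If $(a,b)=(1/K,1)$, the codes can instead be taken noiseless, with response distribution tending to uniform.*

The choice $(a,b)=(1/K,1)$ covers all codes with $K$ responses. For example, Eqn 10 below gives the sharp second-moment bound

$$\mathbb E\,I_{local}(X)^2\le\mathbb E\,T_K^2=2\int_{1/K}^1\frac{h(q)}q\,dq.$$

The idea is as follows; full proofs are in Appendices A and B. On the clock $A$, entropy has a fixed drift, so only its volatility can be chosen. Greater volatility disperses the finishing time, and Eqn 4 caps the volatility in terms of the varentropy. At a given entropy, varentropy is largest at the vectors $e_r(q)$. The extremal observer therefore moves along the $K$ segments joining the centre of the simplex to its vertices, and its position along a segment is $Q$. To realize this observer, we store each small step at a separate spatial scale of the stimulus. Then $X$ nearly determines $A_\infty$, and the averaging in Eqn 3 loses nothing in the limit.

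### 4.3 Codes of given capacity

A *noise model* is a channel from a drive $u\in\mathcal U$ to one neuron's response, with capacity $c\in(0,\infty)$. An example is a Poisson count with mean $u\in[0,u_{\max}]$. An *$n$-neuron code* consists of measurable tuning curves $u_1,\dots,u_n:\mathbb R^d\to\mathcal U$, with conditionally independent responses. Its capacity is at most $nc$.

Let $\mathcal E$ be a standard exponential variable. For $t\in[0,\infty]$, let $\mathcal E^{[t]}$ equal $\mathcal E$ when $\mathcal E\le t$, and $t+1$ otherwise. It has mean one.

**Theorem 2.** *(i) For any prior and any code of capacity at most $C\in(0,\infty)$, put $\bar I=I_{local}(X)/C$ and $\eta=I(R;X)/C$. Then*

$$\mathbb E(\bar I-s)_+\le\eta e^{-s}\ \ (s\ge0),\qquad \mathbb P(\bar I\ge s)\le\eta e^{1-s}\ \ (s\ge1),\qquad\mathbb E\bar I^2\le2\eta.\tag{7}$$

*(ii) Fix a prior with a density, a noise model, $\eta\in(0,1]$ and $t\in[0,\infty]$. There are $n$-neuron codes such that, as $n\to\infty$,*

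$$\frac{I(R;X)}{nc}\to\eta,\qquad\frac{I_{local}(X)}{nc}\to\chi\,\mathcal E^{[t]}\ \text{ in law},$$

*where $\chi$ is an independent Bernoulli$(\eta)$ variable.*

Taking $t=\infty$ shows that the first and third bounds in Eqn 7 are asymptotically sharp. Letting $t$ decrease to $s-1$ does the same for the second.

## 5 Results for specific codes

### 5.1 A single binary neuron

For $K=2$ the envelope is explicit (Appendix C). With independent standard exponentials $\mathcal E_k$,

$$T_2\overset{law}=\frac{\mathcal E_1}{1\cdot2}+\frac{\mathcal E_2}{3\cdot4}+\frac{\mathcal E_3}{5\cdot6}+\cdots.\tag{8}$$

For any prior, any binary code and any set of stimuli $\mathcal S$ of probability $\alpha>0$, it follows that

$$\mathbb E[I_{local}(X)\mid X\in\mathcal S]\le\frac12\log\frac{3e}{2\alpha}.\tag{9}$$

For priors with a density, this is sharp up to an additive $o(1)$ as $\alpha\to0$. For the top 1% of stimuli, the bound is about 4.3 bits.

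An ordinary neuron comes close to the coefficient $1/2$. Take $X$ standard normal on $\mathbb R$ and $R=\mathbf 1\{X>0\}$. Put $w=\phi^2/(\Phi(1-\Phi))$, where $\phi$ and $\Phi$ are the normal density and distribution function. Eqn 2 gives

$$I_{local}(x)=\frac12\int_0^\infty\mathbb E\,w\!\left(\frac{x/\sqrt\gamma+Z}{\sqrt{1+\gamma}}\right)\frac{d\gamma}{\gamma(1+\gamma)}.$$

As $x\to0$, the range outside $x^2<\gamma<1$ contributes $O(1)$. Thus $I_{local}(x)\sim\kappa\log(1/|x|)$ with $\kappa=\mathbb Ew(Z)$. Numerically, $\kappa\approx0.48$.

### 5.2 Masking

Suppose the stimulus contains a $k$-bit word at a coarse scale, a fair switch at an intermediate scale, and a second word at a fine scale. The population reports the first word if the switch is on, and the second otherwise.

On resolving the first word, the observer gains about $k/2$ bits, since that word has probability one half of being reported. If the switch is on, little more is added. If it is off, the observer then gains $k$ further bits from the second word.

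With widely separated scales and large $k$, half the stimuli therefore receive about $k/2$ bits and half about $3k/2$. The latter are credited for a word that was masked and never transmitted. Repeating this construction over many scales proves Theorem 2(ii).

### 5.3 Efficient coding

Let $\mathrm{CV}$ be the coefficient of variation of $I_{local}(X)$, for a code with $I(R;X)>0$. The last bound in Eqn 7 gives

$$\frac{I(R;X)}C\le\min\left\{1,\frac2{1+\mathrm{CV}^2}\right\}.$$

The attributions alone thus bound the fraction of capacity in use, without knowledge of the noise model.

In the large-population setting of Theorem 2(ii), this ceiling is sharp for every value of $\mathrm{CV}$. For $\mathrm{CV}\ge1$, take $t=\infty$ and vary $\eta$. For $\mathrm{CV}\le1$, take $\eta=1$ and vary $t$. So $\mathrm{CV}>1$ rules out operation at capacity, while a smaller spread is compatible with asymptotically full efficiency.

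## 6 Discussion

We determined how dispersed the diffusion-based attributions can be. For priors with a density, the answer depends on neither the prior nor the stimulus dimension. The upper bounds also apply to each pixel-wise attribution, since these are non-negative and sum to $I_{local}$.

The results affect how large attributions should be read. For a noiseless code with equiprobable responses, the three measures of Section 3 assign $\log K$ to every stimulus. Along codes approaching this ideal, $I_{local}$ can approach the full law of $T_K$. It counts every revision of the predicted response as the stimulus is resolved, including revisions that are later undone.

There are limitations. Our statements concern the exact quantity in Eqn 1, and approximate estimators need not obey them. The extremal codes use widely separated scales, so restrictions on tuning curves may give smaller envelopes. Finally, we have not described every attainable law, nor found the exact envelope for a fixed number of Poisson neurons.

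## Appendix A: Proof of the upper bounds

By Eqn 3 and Jensen's inequality, it suffices to bound convex functions of $A_\infty$.

### A.1 Varentropy at fixed entropy

Reeb and Wolf (2015) located the unconstrained maximum of varentropy among the vectors $e_r(q)$. We need the version at fixed entropy, and include a proof.

**Lemma 1.** *If $\rho\in\Delta_K$ and $H(\rho)=h(q)$ with $q\in[1/K,1]$, then*

$$V(\rho)\le v(q):=V(e_1(q))=q(1-q)h'(q)^2.$$

*Proof.* The case $q=1$ is trivial. Otherwise put $\sigma=e_1(q)$, $q'=(1-q)/(K-1)$ and

$$D(s)=\sum_r\min(\rho_r,s)-\sum_r\min(\sigma_r,s).$$

For $g(z)=z\log z$ or $z\log^2z$, integration by parts gives $\int_0^1g''(s)\min(z,s)\,ds=zg'(1)-g(z)$. Hence

$$\sum_r g(\sigma_r)-\sum_r g(\rho_r)=\int_0^1g''(s)D(s)\,ds.$$

The first choice of $g$ yields $\int_0^1D(s)\,ds/s=0$.

Fano's inequality $H(\rho)\le h(\max_r\rho_r)$ gives $\max_r\rho_r\le q$, so $D=0$ on $[q,1]$. On $[0,q']$ the second sum in $D$ equals $Ks$, so $D\le0$. On $[q',q]$ that sum is affine, so $D$ is concave there, with $D(q)=0$. Consequently there is $s_0>0$ such that $D\le0$ below $s_0$ and $D\ge0$ above it. The second choice of $g$ now gives

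$$V(\sigma)-V(\rho)=2\int_0^1(1+\log s)D(s)\frac{ds}s=2\int_0^1\log\frac s{s_0}\,D(s)\frac{ds}s\ge0.\qquad\square$$

### A.2 Proof of Theorem 1(i)

The diffusion $Q$ is a time change of a Brownian motion $\beta$ reflected at $1/K$. If $\beta_0=q$ and $\tau_b$ is its hitting time of $b$, then

$$T_{q,b}=\int_0^{\tau_b}\frac{dt}{2\beta_t(1-\beta_t)}.$$

The Green function of $\beta$ gives, for measurable $g\ge0$,

$$\mathbb E\int_0^{T_{q,b}}g(Q_t)\,dt=\int_q^b\!\int_{1/K}^zg\,d\nu\,dz,\qquad\nu(dy)=\frac{dy}{y(1-y)}.\tag{10}$$

Since $h'(z)=-\nu([1/K,z])$, we obtain $\mathbb ET_{q,b}=h(q)-h(b)$.

Every nondecreasing convex function on $[0,\infty)$ is a constant plus a mixture of hinges $(\cdot-s)_+$. By approximating hinges uniformly, we may assume that $\varphi$ is $C^1$ with bounded derivative. For $u\ge0$ and $q\in[1/K,b]$, set

$$U(u,q)=\mathbb E\varphi(u+T_{q,b}),\qquad S(u,q)=\partial_uU=\mathbb E\varphi'(u+T_{q,b}).$$

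For $q<\tilde q$, the strong Markov property splits $T_{q,b}$ into $T_{q,\tilde q}$, of mean $h(q)-h(\tilde q)$, and an independent copy of $T_{\tilde q,b}$. Thus $S$ is jointly continuous and nonincreasing in $q$.

Apply the Markov property and Eqn 10 to the identity $\varphi(u+T)-\varphi(u)=\int_0^T\varphi'(u+T-t)\,dt$. This gives

$$U(u,q)=\varphi(u)+\int_q^b\!\int_{1/K}^zS(u,y)\,\nu(dy)\,dz.$$

Define $\psi$ by $\psi(u,h(q))=U(u,q)$. For $1/K<q<b$, differentiation yields

$$\psi_u=S,\qquad\psi_h=\frac{\int_{1/K}^qS(u,y)\,\nu(dy)}{\nu([1/K,q])}\ge S\ge0,\qquad v\,\psi_{hh}=\psi_h-S\ge0.\tag{11}$$

The inequality $\psi_h\ge S$ holds because $S$ is nonincreasing in $q$.

We may assume that $f$ is not almost surely constant. At finite times the posterior is equivalent to the prior, so strict concavity of entropy gives $H(M_t)>h(b)$. Also, $M_t$ stays in the relative interior of a fixed face of $\Delta_K$.

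On this region, $G(u,\rho)=\psi(u,H(\rho))$ is $C^{1,2}$. Only the uniform vector needs checking. As $q\downarrow1/K$, Eqn 11 gives $\psi_h\to S(u,1/K)$, locally uniformly in $u$. The Hessian of $G$ in a tangent direction $z$ is

$$\psi_{hh}\,(dH(z))^2-\psi_h\sum_r z_r^2/\rho_r.$$

By Cauchy–Schwarz and Lemma 1, the first term lies between $0$ and $(\psi_h-S)\sum_rz_r^2/\rho_r$, which tends to zero at the uniform vector. The derivatives therefore extend continuously there.

By Itô's formula and Eqns 4 and 11, the finite-variation part of $dG(A_t,M_t)$ is at most

$$(\psi_u-\psi_h+V\psi_{hh})\,dA_t=(V-v)\,\psi_{hh}\,dA_t\le0.$$

At the uniform vector this coefficient is read as its limit, zero. So $G(A_t,M_t)$ is a local supermartingale that dominates $\varphi(A_t)\ge\varphi(0)$. Since $\psi_h\ge0$ and $H(R)\le h(a)$,

$$\mathbb E\varphi(A_\infty)\le\psi(0,H(R))\le\psi(0,h(a))=\mathbb E\varphi(T_{a,b}).\qquad\square$$

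### A.3 Proof of Theorem 2(i)

By Remark 1, we may assume finitely many responses when proving the first bound. Apply Eqn 5 at $\tau=\inf\{t:A_t>s\}$. Its right side is at most $C$, and $A_\tau=s$ on $\{A_\infty>s\}$.

The function $g(s)=\mathbb E(A_\infty-s)_+$ therefore satisfies

$$g(s)\le C\,\mathbb P(A_\infty>s)=-Cg'(s)\quad\text{for almost every }s.$$

Thus $g(s)\le I(R;X)e^{-s/C}$, which gives the first bound. The second follows from $\mathbf 1\{\bar I\ge s\}\le(\bar I-s+1)_+$. The third follows from $\bar I^2=2\int_0^\infty(\bar I-s)_+\,ds$. $\square$

## Appendix B: Proof of sharpness

Throughout, the prior has a density $p$, and $\mathbb T=\mathbb R/\mathbb Z$. We use a standard *mixing* fact. Conditionally on any event $\{X\in\mathcal S\}$ of positive probability, $\omega X_1 \bmod 1$ converges in total variation to the uniform law as $\omega\to\infty$. This follows from Riemann sums when the conditional density of $X_1$ is continuous with compact support, and in general by $L^1$ approximation.

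### B.1 Adding one fine scale

Let $P_s$ be the heat semigroup on $\mathbb T$, with variance $s$. For a step function $m:\mathbb T\to\Delta_K$ with mean $\bar m$, define

$$L_m=\frac12\int_0^\infty P_s\Big[\sum_r\frac{(\partial P_sm_r)^2}{P_sm_r}\Big]ds.$$

Differentiating $\int_{\mathbb T}H(P_sm)$ in $s$ gives

$$\int_{\mathbb T}L_m=H(\bar m)-\int_{\mathbb T}H(m).\tag{12}$$

**Lemma 2.** *Let $x\mapsto m_x$ be a measurable choice among finitely many step functions. Put $\bar f(x)=\bar m_x$ and $f^\omega(x)=m_x(\omega x_1)$. As $\omega\to\infty$,*

$$I[f^\omega](X)-I[\bar f](X)-L_{m_X}(\omega X_1)\to0\quad\text{in probability}.$$

*Proof.* We bound two ranges of $\gamma$ from below, and use completeness to show that nothing else contributes. Fix $n$. Let $I^{(n)}$ be Eqn 1 restricted to $\gamma\in[1/n,n]$ and $\|Z\|\le n$. Write the outer $P_s$ in $L_m$ as an average over shifts $\sqrt sZ_1$, and define the bounded function $L^{(n)}_m$ by the same restrictions on $s$ and $Z$.

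*Coarse range.* By mixing, $f^\omega p\to\bar fp$ against bounded test functions. So $f^\omega_\gamma$ and its gradient converge pointwise to $\bar f_\gamma$ and its gradient. By Eqn 2 and Fatou's lemma, the range $\gamma\in[1/n,n]$ contributes at least $I^{(n)}[\bar f](x)-o(1)$.

*Fine range.* Changing variables in Eqn 2 gives

$$f^\omega_{s/\omega^2}(x+z/\omega)=\frac{\int m_{x+u/\omega}(\omega x_1+u_1)\,p(x+u/\omega)\,\phi_s(z-u)\,du}{\int p(x+u/\omega)\,\phi_s(z-u)\,du}.$$

For $p$-almost every $x$, we have $p(x)>0$ and $x$ is a Lebesgue point of each of the finitely many functions $p_m(y)=p(y)\mathbf 1\{m_y=m\}$. At such a point,

$$\int|p_m(x+u/\omega)-p_m(x)|\,e^{-\epsilon\|u\|^2}du\to0\quad\text{for every }\epsilon>0.$$

The ratio above therefore differs from $P_sm_x(\omega x_1+z_1)$ by $o(1)$, and so do their $z$-gradients. This holds uniformly for $s\in[1/n,n]$ and bounded $z$. On this range, each coordinate of $P_sm_x$ is either identically zero or bounded away from zero. The form $J_\gamma\,d\gamma$ is invariant under the rescaling. Hence the range $\omega^2\gamma\in[1/n,n]$ contributes at least $L^{(n)}_{m_x}(\omega x_1)-o(1)$.

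*The remainder.* For large $\omega$ the two ranges are disjoint. So

$$D_\omega=I[f^\omega](X)-I^{(n)}[\bar f](X)-L^{(n)}_{m_X}(\omega X_1)$$

satisfies $\liminf D_\omega\ge0$ almost surely. Its negative part is dominated by $I[\bar f](X)$ plus a constant, and therefore tends to zero in mean. On the other hand, completeness, mixing and Eqn 12 give

$$\mathbb EI[f^\omega](X)=H(\mathbb Ef^\omega(X))-\mathbb EH(f^\omega(X))\to\mathbb EI[\bar f](X)+\mathbb E\int_{\mathbb T}L_{m_X}.$$

It follows that

$$\limsup_{\omega\to\infty}\mathbb E|D_\omega|\le\mathbb E\big(I[\bar f]-I^{(n)}[\bar f]\big)(X)+\mathbb E\int_{\mathbb T}\big(L_{m_X}-L_{m_X}^{(n)}\big).$$

The right side tends to zero as $n\to\infty$. By Markov's inequality and mixing, both truncation errors also vanish in probability when $\omega\to\infty$ and then $n\to\infty$. $\square$

### B.2 Cascades

A *cascade* is a function $F:\mathbb T^N\to\Delta_K$ that depends only on which of finitely many arcs contains each coordinate. For independent uniform $\xi_1,\dots,\xi_N$, put

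$$\mu_j=\mathbb E[F(\xi)\mid\xi_1,\dots,\xi_j],\qquad m_j=\mu_j(\xi_1,\dots,\xi_{j-1},\cdot),\qquad L_j=L_{m_j}(\xi_j).$$

**Lemma 3.** *There is a sequence of codes $f(x)=F(\omega_1x_1,\dots,\omega_Nx_1)$ along which $(f(X),I[f](X))$ converges in law to $(F(\xi),\sum_jL_j)$.*

*Proof.* Put $f_j(x)=\mu_j(\omega_1x_1,\dots,\omega_jx_1)$, and let $g_j(x)$ list the arcs containing these $j$ arguments. We show by induction that the law of $(g_j(X),I[f_j](X))$ can approach the joint law of the arcs of $\xi_1,\dots,\xi_j$ and $L_1+\dots+L_j$. For $j=0$ the code is constant, so $I[f_0]=0$.

Fix $\omega_1,\dots,\omega_{j-1}$ and let $\omega_j\to\infty$. Lemma 2 applies with $\bar f=f_{j-1}$. Approximate $I[f_{j-1}](X)$ in probability by a finite-valued variable, and apply mixing on its joint level sets with $g_{j-1}(X)$. This lets us replace $\omega_jX_1$ by an independent uniform $\xi_j$ in the limit. The limiting law depends continuously on the law of $(g_{j-1}(X),I[f_{j-1}](X))$, because $g_{j-1}$ ranges over a fixed finite set. A diagonal choice completes the step. $\square$

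By Eqn 12,

$$\ell_j:=\mathbb E[L_j\mid\xi_{<j}]=H(\mu_{j-1})-\mathbb E[H(\mu_j)\mid\xi_{<j}].$$

Suppose that $L_j\le\epsilon\Psi(\xi_j)$ for a fixed set of $N'$ indices, where $\Psi$ is integrable. Split $L_j$ according to whether $\Psi(\xi_j)\le\lambda$, and use orthogonality of martingale differences for the bounded part. Summing over these indices gives

$$\mathbb E\Big|\sum_j(L_j-\ell_j)\Big|\le\epsilon\Big(\lambda\sqrt{N'}+2N'\int_{\{\Psi>\lambda\}}\Psi\Big).\tag{13}$$

### B.3 Proof of Theorem 1(ii)

Fix $b'\in(a,b)$ and $t_0>0$. For small $\delta$, let $a_\delta$ be the first point of the grid $1/K+\delta\mathbb N$ strictly above $a$. Define a walk from $e_1(a_\delta)$ as follows.

- From $e_r(q)$ with $1/K<q<b'$, move to $e_r(q\pm\delta)$ with equal probabilities.
- From the uniform vector, move to $e_r(1/K+\delta)$ with $r$ uniform.
- Once $q\ge b'$, stay fixed.

This walk is a martingale. Drive step $j$ by the position of $\xi_j$ among $2K$ equal arcs $\Gamma_i$. Its position after $N=\lfloor t_0/\delta^2\rfloor$ steps is a cascade, and $\mu_j$ is its position after $j$ steps.

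Each coordinate changes by at most $\delta$ per step, and stays above a positive constant depending only on $K$ and $b'$. Hence, with $C_0$ independent of $\delta$,

$$L_j\le C_0\delta^2\Psi(\xi_j),\qquad\Psi=\sum_i\int_0^\infty P_s\big[(\partial P_s\mathbf 1_{\Gamma_i})^2\big]ds.$$

Here $\int_{\mathbb T}\Psi=\sum_i\mathrm{Var}(\mathbf 1_{\Gamma_i})\le1$. Letting $\delta\to0$ and then $\lambda\to\infty$ in Eqn 13 shows that $\sum_j(L_j-\ell_j)\to0$ in mean.

Since $h''(q)=-1/(q(1-q))$, a step from level $q<b'$ has

$$\ell_j=\frac{\delta^2}{2q(1-q)}+O(\delta^3).$$

This includes $q=1/K$, where $h'$ vanishes. The level performs a reflected simple random walk. By Donsker's theorem,

$$\sum_jL_j\to\int_0^{t_0\wedge\tau_{b'}}\frac{dt}{2\beta_t(1-\beta_t)}\quad\text{in law},\qquad\beta_0=a.$$

As $t_0\uparrow\infty$ and $b'\uparrow b$, the limit increases to $T_{a,b}$. Lemma 3 and a diagonal choice give codes with $I_{local}(X)\to T_{a,b}$ in law.

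For small $\delta$, all values of these codes have entropy at least $h(b)$. Their response distributions can be taken arbitrarily close to $e_1(a_\delta)$, whose entropy is strictly below $h(a)$. Both constraints therefore hold.

*Smooth codes.* Mollify $f$ to obtain $f^{(\epsilon)}\to f$ almost everywhere. Concavity of entropy preserves the noise constraint, and the strict constraint on $H(R)$ persists for small $\epsilon$. As in the coarse range of Lemma 2, Fatou's lemma gives $\liminf I[f^{(\epsilon)}]\ge I[f]$. The means converge by completeness. Hence $I[f^{(\epsilon)}]\to I[f]$ in $L^1(p)$.

*Noiseless codes.* If $(a,b)=(1/K,1)$, append a step that sends $\mu_N$ to vertex $r$ with probability $\mu_{N,r}$. Its contribution has mean

$$\mathbb EH(\mu_N)=h(a_\delta)-\mathbb E\sum_{j\le N}L_j.$$

This tends to zero along the diagonal sequence, by Fatou's lemma and $\mathbb ET_K=\log K$. The limit law is unchanged, and the response distribution tends to uniform. $\square$

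### B.4 Proof of Theorem 2(ii)

We first build noiseless codes whose output $W$ is a $k$-bit word, so that $K=2^k$. Fix $\theta\in(0,1)$ and an integer $n_0$. The successive coordinates of the cascade encode the following independent binary digits.

1. An initial gate is open with probability $1-\eta$. It is omitted if $\eta=1$.
2. Each of $n_0$ rounds consists of $k$ fair bits forming a word, followed by a gate that is open with probability $\theta$.
3. A last $k$ fair bits form a final word.

If the initial gate is open, the output is the zero word. Otherwise it is the word of the first round whose gate is open, or the final word if there is no such round.

Each step is a post-processing of one binary digit, given by an arc $\Gamma$. Data processing for Fisher information gives $L_j\le L_{(\mathbf 1_\Gamma,\mathbf 1_{\Gamma^c})}(\xi_j)$. By Eqn 12, this bound has mean at most $\log2$. As $k\to\infty$, the gates therefore contribute $O(1)$ in mean. For the fair bits, Eqn 13 gives $\mathbb E|\sum_j(L_j-\ell_j)|=o(k)$.

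After an open gate, all $L_j$ vanish. During a round reached with all earlier gates closed, the prediction is $\theta\,\mathsf U_w+(1-\theta)\mathsf U$. Here $\mathsf U$ is uniform on all words, and $\mathsf U_w$ is uniform on the words extending the revealed prefix $w$. Its entropy depends only on the length of $w$. The $\ell_j$ for the bits of that round thus telescope to

$$\log K-H\big(\theta\delta_w+(1-\theta)\mathsf U\big)=\theta\log K+O(1),$$

where $\delta_w$ is the point mass at the completed word. The final word, if reached, contributes $\log K$.

Let $\zeta$ be geometric on $\{1,2,\dots\}$ with parameter $\theta$, independent of $\chi$. As $k\to\infty$,

$$\frac{\sum_jL_j}{\log K}\to\chi\big(\theta\min(\zeta,n_0)+\mathbf 1\{\zeta>n_0\}\big)\quad\text{in law}.$$

When $\theta\to0$ and $\theta n_0\to t$, the right side converges in law to $\chi\mathcal E^{[t]}$. By Lemma 3 and a diagonal choice, there are noiseless codes $W=W_k(X)$ whose decompositions satisfy $I_W(X)/\log K\to\chi\mathcal E^{[t]}$ in law.

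It remains to transmit $W$ through the neurons. Shannon's coding theorem provides $2^{k_n}$ codewords in $\mathcal U^n$, with $k_n\log2\sim nc$ and maximal error probability tending to zero. Let the tuning curves send $x$ to the codeword of $W_{k_n}(x)$.

Then $X\to W\to R$ is a Markov chain, so $I_{local}\le I_W$ pointwise. By completeness and Fano's inequality,

$$\mathbb E[I_W(X)-I_{local}(X)]=H(W\mid R)=o(n).$$

Thus $I_{local}(X)/(nc)$ has the same limit law. Its second moment is bounded by Theorem 2(i), so its mean converges to $\eta$. $\square$

## Appendix C: The binary envelope

Eqn 8 is an instance of classical spectral formulas (Kimura, 1955; Kent, 1980). We give a direct derivation.

By symmetry, $T_2$ is the exit time from $(-1,1)$ of the diffusion with generator $(1-z^2)\partial_z^2$, started at $0$. For $\theta>0$, put

$$\lambda_k=2k(2k-1),\qquad\Pi_k=\prod_{j=1}^k(1+\theta/\lambda_j),\qquad c_0=1,\qquad c_k=\Pi_k-\Pi_{k-1}.$$

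Then $\lambda_{k+1}c_{k+1}=(\lambda_k+\theta)c_k$. So $u(z)=\sum_kc_kz^{2k}$ solves $(1-z^2)u''=\theta u$, with $u(0)=1$ and $u(\pm1)=\Pi_\infty$. Optional stopping gives $\mathbb Ee^{-\theta T_2}=1/\Pi_\infty$, which is Eqn 8.

Write $T_2=\mathcal E_1/2+T'$. A telescoping product gives

$$\mathbb Ee^{2T'}=\prod_{k\ge2}\frac{2k(2k-1)}{(2k-2)(2k+1)}=\frac32.$$

For all real $y$ we have $\mathbb E(\mathcal E_1/2-y)_+\le e^{-2y}/2$. Hence $\mathbb E(T_2-s)_+\le\frac34e^{-2s}$, and Theorem 1(i) gives

$$\mathbb E[I_{local}(X)\mid X\in\mathcal S]\le s+\frac3{4\alpha}e^{-2s}.$$

Choosing $s=\frac12\log\frac3{2\alpha}$ proves Eqn 9.

Dominated convergence also gives $\mathbb P(T_2>s)\sim\frac32e^{-2s}$. The mean of $T_2$ over its upper $\alpha$-tail is therefore $\frac12\log\frac{3e}{2\alpha}+o(1)$. For a prior with a density, Theorem 1(ii) shows that this mean is approached by taking $\mathcal S$ to be a set of probability $\alpha$ on which $I_{local}$ is largest. $\square$
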